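\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathfrak{R}}

\title{Optimal Distribution-Free Learning of Combinatorial Strategies\\ with an Arbitrary Approximation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic bandits with $K$ arms in which each decision is a feasible set of at most $N$ arms, and the offline problem is solved by an arbitrary $\beta$-approximation algorithm. Li, Tang and Zhou bounded the $\beta$-regret after $n$ rounds by the smaller of a distribution-free term of order $n^{5/6}$ and a term that depends on the least gap $\Delta$. Later work reduced these terms to $O(\sqrt{KNn\ln n})$ and $O(KN\ln n/\Delta)$. We improve both with one policy, which uses $O(K)$ time, $O(K)$ space and one call to the approximation algorithm per round. Its distribution-free $\beta$-regret is $O(\sqrt{KNn/\beta})$. When $N/\beta$ is an integer of at least logarithmic size, we prove a matching lower bound, valid for any number of calls. For independent arms the policy lowers the coefficient of $\ln n$ from $KN/\Delta$ to $K\ln(eN/\beta)/\Delta$, with an additive term that does not grow with $n$. Earlier gains of this kind required exact optimization or an approximation algorithm of special structure.
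\end{abstract}

\section{Introduction}

In a bandit problem with combinatorial strategies, a decision maker repeatedly picks a feasible set of arms, observes their random rewards, and collects the sum. Channel assignment and advertisement scheduling take this form. In such applications it is often NP-hard to find the best set even when all means are known. The decision maker then relies on a $\beta$-approximation algorithm, called the \emph{oracle}, and competes with a $1/\beta$ fraction of the optimal reward. The cumulative shortfall is the \emph{$\beta$-regret}.

Li, Tang and Zhou \cite{LTZ} sought a policy that works with any such oracle, has $O(K)$ overhead, and keeps its guarantee when the gaps between strategies vanish. Their main theorems, for $\beta=1$ and for general $\beta$, bound the regret of their DFL policy by the minimum of two terms. Up to polynomial factors in $K$ and $N$, the terms are $n^{5/6}$ and $n^{1/3}\ln n/\Delta^2+\Delta^{-5}$. The best bounds we know for an arbitrary oracle are now those of CUCB \cite{CWY,KWAS,WC17}, whose leading terms are $\sqrt{KNn\ln n}$ and $KN\ln n/\Delta$.

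These bounds leave two questions. First, a weaker oracle lowers the benchmark, but the bounds do not decrease with $\beta$. What is the true dependence on $\beta$? Second, when the arms are independent and the oracle is exact, Thompson sampling replaces the factor $N$ in front of $\ln n$ by $\ln N$. With an approximation oracle it can have linear $\beta$-regret \cite{WC18}. Can any efficient policy obtain this gain with every oracle?

We answer both questions with a policy called Draw-and-Compare Learning (DCL). Without any assumption on the joint law of the arms, its $\beta$-regret is $O(\sqrt{KNn/\beta})$, and we prove a matching lower bound. When it is told that the arms are independent, it keeps this bound and also has $\beta$-regret
\[
O\left(\frac{K\ln(eN/\beta)}{\Delta}\ln (en)+K\Big(\frac{N}{\beta\Delta}+\ln\beta\Big)\ln(eK)\right).
\]
A parameter $\chi$ covers the degrees of dependence between these two cases.

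Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:policy} presents DCL and the main theorem, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:revisit} returns to the examples and Section~\ref{sec:concl} discusses what remains open. The lemmas are proved in the Appendix.

\section{Related Work}\label{sec:related}

Gai et al.\ \cite{GKJ} studied linear rewards under arbitrary constraints, including $\beta$-regret. For $\beta=1$ and $K\ge 2N$ the minimax rate is $\sqrt{KNn}$ \cite{ABL,KWAS}. Audibert et al.\ \cite{ABL} attain it by convex optimization over the hull of the strategies. Ye et al.\ \cite{YWLL} extend the MOSS index \cite{AB} to cardinality constraints and obtain $O(\ln N\sqrt{KNn})$. Kim et al.\ \cite{KVO} reduce the number of calls to an exact or approximate oracle, and \cite{KKL,HHLL} treat approximation oracles against an adversary. We know of no earlier result that determines how the minimax $\beta$-regret depends on $\beta$.

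For independent arms, ESCB and its relatives \cite{CTPL,DP16b} have a coefficient of $\ln n$ that is polylogarithmic in $N$. They maximize a nonlinear index, which can be done efficiently for certain families \cite{CCG}. Thompson sampling needs only linear optimization \cite{WC18,PBPV}, but its guarantees have an additive term exponential in $N$. Zhang and Combes \cite{ZC} remove the exponential term for an exact oracle, obtaining
\[
O\left(\frac{K\ln N}{\Delta}\ln n+\frac{K^2N\ln N}{\Delta}\ln\ln n+\mathrm{poly}(K,N,1/\Delta)\right).
\]
At $\beta=1$ our bound replaces the last two terms by $KN\ln(eK)/\Delta$. For approximate oracles, Kong et al.\ \cite{KYCL} analyze the greedy algorithm. The closest work is that of Perrault \cite{P22}, who obtains the $\ln N$ coefficient for oracles built from exactly solved subproblems. We assume nothing about the oracle except its ratio.

Several of our ingredients are borrowed. The cap on the confidence level is that of anytime MOSS \cite{AB,DP16a}, and the iterated logarithm is as in \cite{JMNB}. Variance-sensitive indices for combinatorial bandits appear in \cite{MM,LZW}, and random confidence levels in \cite{VMDK}. Comparing a random candidate with the previous decision is Tassiulas's pick-and-compare rule from scheduling \cite{T98}. The upper bounds use the inverse-probability argument of \cite{AG}, reverse amortization \cite{WC17}, and H\"older's inequality over independent classes \cite{J04}. The lower bounds build on the parallel bandits of \cite{ABL}, the correlated blocks of \cite{KWAS,DP16b}, and the link between approximation and fractional covering \cite{CV}.

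\section{Two Motivating Examples}\label{sec:ex}

\subsection{Channel access}
This example is taken from \cite{LTZ}. Each of $N$ users may transmit on one of $q$ channels, and neighbors in a conflict graph may not share a channel. The arms are the $K=qN$ user--channel pairs, with unknown data rates. The offline problem is a maximum weight independent set problem.

\subsection{Advertising campaigns}
A publisher has $N$ slots and $K\ge N$ campaigns. Each campaign requires a fixed nonempty bundle of slots and yields a random revenue. Campaigns can run together if their bundles are disjoint. The offline problem is weighted set packing, for which the known approximation ratios grow polynomially with $N$.

\section{Problem Formulation}\label{sec:model}

The reward vectors $\xi(t)\in[0,1]^K$ are i.i.d.\ over rounds $t=1,2,\dots$, with unknown mean $\mu$. Their coordinates may be dependent. A \emph{strategy} is a member of a family $F$ of subsets of $[K]=\{1,\dots,K\}$, each of size at most $N\le K$. For a vector $w$ we write $w(S)=\sum_{k\in S}w_k$. Let $S^*$ maximize $\mu(S)$ over $F$. In round $t$ the policy plays $S_t\in F$ and then observes $\xi_k(t)$ for $k\in S_t$.

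Fix $\beta\in[1,N]$. Given nonnegative weights $w$, the oracle returns $S\in F$ with $w(S)\ge\max_{S'\in F}w(S')/\beta$. Its choice may be random and may depend on the entire past. An \emph{instance} consists of $F$, the oracle and the reward law. Put
\[
M=N/\beta,\qquad \tau=\mu(S^*)/\beta\le M,\qquad \Delta_t=\tau-\mu(S_t).
\]
With $x_+=\max\{x,0\}$, we consider
\[
\Reg_\beta(n)=\E\sum_{t\le n}\Delta_t,\qquad
\Reg^+_\beta(n)=\E\sum_{t\le n}(\Delta_t)_+,\qquad
\Reg_\beta(n,\delta)=\E\sum_{t\le n}\Delta_t\one\{\Delta_t\ge\delta\}.
\]
The first is the $\beta$-regret of \cite{LTZ}. The second gives no credit for rounds that beat the benchmark. Let $\Delta$ be the least positive value of $\tau-\mu(S)$ over $F$; it is written $\Delta_{\beta,\min}$ in \cite{LTZ}. Then $\Reg_\beta(n)\le\Reg_\beta^+(n)=\Reg_\beta(n,\Delta)$. If there is no positive value, then $\Reg^+_\beta(n)=0$.

For an integer $\chi\in[1,N]$, an instance is \emph{$\chi$-dependent} if some optimal strategy $S^*$ can be split into at most $\chi$ classes, each consisting of mutually independent arms. Independent arms give $\chi=1$. \textbf{Every instance is $N$-dependent}, so $\chi=N$ is the model of \cite{LTZ} with no added assumption.

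We write $\ln_+x=(\ln x)_+$. The letter $C$ and the symbols $O,\Omega,\Theta$ involve only absolute constants. Table~\ref{tab} lists the remaining notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{c|l}
\hline
$m_k$ & number of observations of arm $k$ before the current round\\
$\tilde\mu_{k,m}$ & average of the first $m$ observations of arm $k$\\
$h_t$ & $1+Mt/K$\\
$\Gamma(\delta)$ & $M/\delta+\ln\beta$; it satisfies $1\le\Gamma(\delta)\le N/\delta$ for $0<\delta\le M$\\
\hline
\end{tabular}
\end{table}

\section{$\beta$-Approximation Learning Policy}\label{sec:policy}

\subsection{Two natural attempts}
CUCB gives every arm a confidence level of order $\ln t$. It thereby guards against all $N$ arms of a strategy being badly underestimated at once, which is wasteful when they are independent. Thompson sampling spreads its optimism over the arms at random, so it is optimistic only in some rounds. With an exact oracle, such rounds eventually lead to observations of $S^*$, which repair the estimates. An approximation oracle may never return $S^*$, and the estimates may stay wrong forever.

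Our policy does not rely on repairing them. It keeps the strategy returned in an optimistic round, together with the random levels that produced it, until a candidate with at least as high an index appears.

\subsection{Draw-and-Compare Learning (DCL) policy}
For $m\ge1$ and $z\ge0$, define the confidence level
\begin{equation}\label{eq:level}
\ell_t(m,z)=4\min\Big\{\ln_+\frac{h_t}{m},\ \chi\big(z+\ln(N\log_2 4m)\big)\Big\}.
\end{equation}
For $\mathbf z\in[0,\infty)^K$, the index of arm $k$ in round $t$ is $w_k(t,\mathbf z)=1$ if $m_k=0$, and otherwise
\begin{equation}\label{eq:index}
w_k(t,\mathbf z)=\min\bigg\{1,\Big(\sqrt{\tilde\mu_{k,m_k}}+\sqrt{\ell_t(m_k,z_k)/m_k}\Big)^2\bigg\}.
\end{equation}
Let $W_t(S,\mathbf z)=\sum_{k\in S}w_k(t,\mathbf z)$.

\begin{algorithm}[ht]
\caption{Learning policy DCL, with inputs $K,N,\beta,\chi$}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Draw $\mathbf z'_t$ with independent exponential coordinates of mean $1$.
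\STATE Let $S'_t$ be the oracle's answer for the weights $w(t,\mathbf z'_t)$.
\IF{$t=1$ or $W_t(S'_t,\mathbf z'_t)\ge W_t(S_{t-1},\mathbf z_{t-1})$}
\STATE $(S_t,\mathbf z_t)\leftarrow(S'_t,\mathbf z'_t)$
\ELSE
\STATE $(S_t,\mathbf z_t)\leftarrow(S_{t-1},\mathbf z_{t-1})$
\ENDIF
\STATE Play $S_t$ and update the counts and averages of its arms.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The policy stores the counts, the averages and two pairs $(S,\mathbf z)$. This gives the following.

\begin{theorem}
DCL uses $O(K)$ space, and in each round $O(K)$ elementary operations and one oracle call. It needs neither $n$ nor $\Delta$.
\end{theorem}

We state the distribution-free bound first.

\begin{lemma}\label{lem:free}
On every $\chi$-dependent instance and for every $n$, DCL satisfies
$\Reg^+_\beta(n)\le300\sqrt{KNn/\beta}$.
\end{lemma}
\noindent\emph{Proof:} Appendix~\ref{app:free}.

\medskip
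The distribution-dependent bounds hold at every threshold $\delta$, not only at the least gap.

\begin{lemma}\label{lem:dep}
On every $\chi$-dependent instance, for every $n$ and $0<\delta\le M$, DCL satisfies
\begin{align}
\Reg_\beta(n,\delta)&\le CK\,\Gamma(\delta)\ln(en),\label{eq:dep1}\\
\Reg_\beta(n,\delta)&\le C\chi K\Big(\frac{\ln(eM)\ln(en)}{\delta}+\Gamma(\delta)\ln(eK)\Big).\label{eq:dep2}
\end{align}
Moreover,
\begin{equation}\label{eq:dep3}
\liminf_{n\to\infty}\frac{\Reg_\beta(n,\delta)}{\ln n}\le \frac{C\chi K}{\delta}.
\end{equation}
\end{lemma}
\noindent\emph{Proof:} Appendix~\ref{app:dep}.

\medskip
Taking $\delta=\Delta$ and combining the two lemmas gives our main theorem.

\begin{theorem}\label{thm:main}
For every $\chi$-dependent instance, with any $\beta$-approximation oracle, and for every $n$, DCL satisfies
\begin{align*}
\Reg_\beta(n)\le\Reg^+_\beta(n)\le C\min\bigg\{&\sqrt{\frac{KNn}{\beta}},\quad K\Big(\frac{N}{\beta\Delta}+\ln\beta\Big)\ln(en),\\
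&\frac{\chi K\ln(eN/\beta)}{\Delta}\ln(en)+\chi K\Big(\frac{N}{\beta\Delta}+\ln\beta\Big)\ln(eK)\bigg\}.
\end{align*}
\end{theorem}

With $\chi=N$, the theorem applies to all reward laws. Its first term improves the CUCB bound by a factor $\sqrt{\beta\ln n}$. Its second term is never larger than $KN\ln(en)/\Delta$, and is smaller by a factor of order $\beta$ when $\Delta\ln\beta\le M$.

\section{Matching Lower Bounds}\label{sec:lower}

A \emph{black-box policy} knows $K,N,\beta,\chi$ and learns about $F$ only from the oracle. It must play members of $F$ on every instance. Its computation, memory and number of oracle calls are unrestricted.

One might expect the rate $\sqrt{KNn}/\beta$, because the benchmark is divided by $\beta$ and the policy needs to find only $N/\beta$ good arms. The next lemma rules this out. In its instances, the oracle offers strategies so scattered that finding a good one requires learning a constant fraction of $S^*$.

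\begin{lemma}\label{lem:lowfree}
Let $M=N/\beta$ be an integer with $M\ge216\ln(4N)$, and let $K\ge2N$ and $n\ge K/M$. Every black-box policy, even one that knows $n$, has an instance with independent Bernoulli arms on which
$\Reg_\beta(n)\ge10^{-6}\sqrt{KNn/\beta}$.
\end{lemma}
\noindent\emph{Proof:} Appendix~\ref{app:lowfree}.

\medskip
Following Lai and Robbins \cite{LR}, call a policy \emph{uniformly good} if $\Reg^+_\beta(n)=o(n^a)$ for every $a>0$ on every $\chi$-dependent instance.

\begin{lemma}\label{lem:lowdep}
Let $M=N/\beta$ be an integer, with $\beta=1$ or $\beta\ge2$. Let $K\ge2N$, $\chi\le M$ and $0<\Delta\le\chi/4$. There is a $\chi$-dependent instance with least gap $\Delta$ on which every uniformly good black-box policy satisfies
$\liminf_n\Reg^+_\beta(n)/\ln n\ge\chi K/(88\Delta)$.
\end{lemma}
\noindent\emph{Proof:} Appendix~\ref{app:lowdep}.

\begin{theorem}\label{thm:opt}
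Consider black-box policies on $\chi$-dependent instances.
\begin{enumerate}
\item[(a)] Under the hypotheses of Lemma~\ref{lem:lowfree}, the minimax values of $\Reg_\beta(n)$ and $\Reg^+_\beta(n)$ are both $\Theta(\sqrt{KNn/\beta})$, for every $\chi$.
\item[(b)] If in addition $\delta\le10^{-7}M$ and $n\ge KM/\delta^2$, the minimax value of $\Reg_\beta(n,\delta)$ is $\Omega(KN/(\beta\delta))$, even for $\chi=1$.
\item[(c)] Under the hypotheses of Lemma~\ref{lem:lowdep}, the minimax value of $\liminf_n\Reg_\beta^+(n)/\ln n$, over uniformly good policies and instances with least gap $\Delta$, is $\Theta(\chi K/\Delta)$.
\end{enumerate}
DCL attains the rates in (a) and (c).
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:free} and~\ref{lem:lowfree}, and part (c) from Lemmas~\ref{lem:dep} and~\ref{lem:lowdep}. For (b), let $c_0=10^{-6}$ and $n_0=\lfloor c_0^2KM/(4\delta^2)\rfloor$, which lies in $[K/M,n]$. On the instance that Lemma~\ref{lem:lowfree} gives for the first $n_0$ rounds,
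\[
\Reg_\beta(n,\delta)\ge\Reg_\beta(n_0)-n_0\delta\ge\tfrac12c_0\sqrt{KMn_0}=\Omega(KM/\delta).\qedhere
\]
\end{proof}

Part (b) shows that for independent arms the term $KM/\delta$ in \eqref{eq:dep2} cannot be removed. Lemma~\ref{lem:lowdep} with $\chi=M$ shows that the coefficient $KN/(\beta\Delta)$ in the second term of Theorem~\ref{thm:main} is needed for general reward laws.

Some lower limit on $M$ is necessary in Lemma~\ref{lem:lowfree}. Suppose $\beta=N$. Sample $s=\lceil(K/N)\ln n\rceil$ arms uniformly with replacement, and query the oracle on the indicator vector of each. The answer contains the sampled arm whenever some strategy does. With probability at least $1-n^{-j/N}\ge(1-1/n)j/N$, the sample contains one of the $j$ best arms of $S^*$. So the best usable sampled arm has expected mean at least $(1-1/n)\tau$. MOSS has regret at most $49\sqrt{sn}$ on $s$ arms \cite{AB}. Running it on the sample gives $\Reg_\beta(n)\le1+49\sqrt{sn}$, which is $o(\sqrt{KNn/\beta})$ when $\ln n=o(N)$.

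\section{The Examples Revisited}\label{sec:revisit}

\subsection{Channel access}
Suppose the conflict graph has maximum degree $D$. Choosing pairs greedily by weight has ratio $\beta=D+1$, because each chosen pair excludes at most $D+1$ pairs of an optimal assignment. DCL then has $\beta$-regret $O(N\sqrt{qn/(D+1)})$. If different users have independent rates, then $\chi=1$, even when the channels of one user are correlated. The coefficient of $\ln n$ is then $O(qN\ln(eN)/\Delta)$, against $qN^2/\Delta$ in the CUCB bound.

\subsection{Advertising campaigns}
Choosing campaigns greedily by weight divided by the square root of the bundle size has ratio $\beta=\sqrt N$ \cite{LOS}. For any joint law of revenues, DCL with $\chi=N$ has $\beta$-regret $O(N^{1/4}\sqrt{Kn})$, against $N^{1/2}\sqrt{Kn\ln n}$ in the CUCB bound.

\section{Conclusion and Discussion}\label{sec:concl}

We have determined the minimax $\beta$-regret up to an absolute constant in the range of Lemma~\ref{lem:lowfree}. We have also shown that independence can be exploited with every approximation oracle, at the computational cost of DFL.

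Some questions remain. The finite-horizon bound \eqref{eq:dep2} exceeds our lower bounds by logarithmic factors in $M$, $K$ and $\beta$, and \eqref{eq:dep3} removes them only along a subsequence of horizons. As in \cite{LTZ}, our bounds use one gap for all arms, whereas \cite{WC17,P22} allow a separate gap for each arm. To benefit from independence, DCL must be given a valid $\chi$. Finally, the lower bounds concern black-box policies and integer $N/\beta$, and the exact rate is open when $N/\beta$ is smaller than a multiple of $\ln N$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:free}}\label{app:free}

Fix $n$, and write $h=h_n$ and $\Lambda=1+\ln h$. For the analysis, let every arm be observed in every round after round $n$. Then $\tilde\mu_{k,m}$ is defined for all $m\ge1$. We begin with three auxiliary lemmas.

\begin{lemma}\label{lem:sample}
Let $I$ be a set of mutually independent arms, for example a single arm. Let $o_{k,m}$ be the $m$th observation of arm $k$. The variables $o_{k,m}$, for $k\in I$ and $m\ge1$, are independent, and $o_{k,m}$ has the law of $\xi_k(1)$.
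\end{lemma}
\begin{proof}
Take bounded functions $f_{k,m}$ with $\E f_{k,m}(\xi_k(1))=1$, all but finitely many identically $1$. Multiply the values $f_{k,m}(o_{k,m})$ over the observations of arms in $I$ made in the first $t$ rounds. Since $S_t$ is chosen before $\xi(t)$ is drawn, this product is a martingale in $t$ with mean $1$. After a deterministic number of rounds it includes every nontrivial factor. Taking normalized indicator functions proves the claim.
\end{proof}

Let $\eta_{k,m}=(\sqrt{\mu_k}-\sqrt{\tilde\mu_{k,m}})_+$. The next lemma is a form of the maximal Chernoff bound.

\begin{lemma}\label{lem:max}
For $m_0\ge1$ and $x>0$, we have $\Pp(\exists m\ge m_0:\eta_{k,m}>x)\le e^{-m_0x^2}$.
\end{lemma}
\begin{proof}
Drop the subscript $k$. We may assume $x<\sqrt\mu$. Put $q=(\sqrt\mu-x)^2$ and $s=\sqrt{\mu/q}-1$. By convexity, $\E e^{-s\xi}\le1-\mu(1-e^{-s})\le e^{-\mu s/(1+s)}$. Hence $\exp(m\mu s/(1+s)-sm\tilde\mu_m)$ is a nonnegative supermartingale started at $1$. If $\eta_m>x$, then $\tilde\mu_m<q$. Since $\mu s/(1+s)-sq=x^2$, the supermartingale then exceeds $e^{mx^2}$. Ville's inequality gives the result.
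\end{proof}

For $u>0$ define
\[
\zeta_k(u)=\sup_{m\ge1}\Big(\eta_{k,m}-\sqrt{\tfrac4m\ln_+\tfrac um}\Big)_+,\qquad
y_{k,m}=\Big(\frac{m\eta_{k,m}^2}{4\chi}-\ln(N\log_24m)\Big)_+ .
\]
Set $y_{k,0}=0$ and $Y_k=\sup_my_{k,m}$. Note that $\zeta_k(u)$ is nonincreasing in $u$.

\begin{lemma}\label{lem:three}
For every arm $k$, all $u,x>0$ and all $\theta\in(0,1]$:
\begin{enumerate}
\item[(i)] $\Pp(\zeta_k(u)>x)\le11u^{-2}x^{-4}$;
\item[(ii)] $\E\exp(\sum_{k\in S^*}Y_k)\le1+2/N$;
\item[(iii)] $\sum_{m\ge1}\E(\tilde\mu_{k,m}-(1+\theta)\mu_k)_+\le10/\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If some $m\in[2^j,2^{j+1})$ witnesses the event, then $\eta_{k,m}^2>x^2+2^{1-j}\ln_+(u/2^{j+1})$. By Lemma~\ref{lem:max} the total probability is at most
\[
\sum_{j\ge0}\frac{4^{j+1}}{u^2}e^{-2^jx^2}\le\frac4{u^2}\cdot\frac83\int_0^\infty ve^{-vx^2}dv\le\frac{11}{u^2x^4}.
\]
Here we used $\int_{2^{j-1}}^{2^j}v\,dv=\frac38 4^j$.

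(ii) Let $y\ge0$. If $\chi y_{k,m}>y$ for some $m\in[2^j,2^{j+1})$, then $\eta_{k,m}^2>2^{1-j}(\ln(N(j+2))+y)$. By Lemma~\ref{lem:max},
\[
\Pp(\chi Y_k>y)\le N^{-2}e^{-2y}\sum_{j\ge0}(j+2)^{-2}\le N^{-2}e^{-2y}.
\]
Integration gives $\E e^{\chi Y_k}\le1+N^{-2}$. Apply H\"older's inequality across the $\chi$ classes, and Lemma~\ref{lem:sample} within each class:
\[
\E\exp\Big(\sum_{k\in S^*}Y_k\Big)\le\prod_{k\in S^*}(\E e^{\chi Y_k})^{1/\chi}\le e^{1/N}\le1+2/N.
\]

(iii) Drop $k$, assume $\mu>0$, and let $m_0=1/(\theta^2\mu)\ge1$. Each term is at most the standard deviation of $\tilde\mu_m$, which is at most $\sqrt{\mu/m}$. So the terms with $m\le m_0$ sum to at most $2/\theta$. For $m>m_0$ we have $m\mu\ge1$, and therefore
\[
\E(\tilde\mu_m-\mu)^4\le\frac{m\mu+3m^2\mu^2}{m^4}\le\frac{4\mu^2}{m^2}.
\]
Use $(x-b)_+\le x^4/b^3$ with $b=\theta\mu$, together with $\sum_{m>m_0}m^{-2}\le2/m_0$. The remaining terms then sum to at most $8/\theta$.
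\end{proof}

Let $V_t=W_t(S_t,\mathbf z_t)$ be the value of the retained pair, and let $U_t=(\tau-V_t)_+\le M$ be its shortfall. Then
\begin{equation}\label{eq:split}
\Delta_t\le U_t+\sum_{k\in S_t}\big(w_k(t,\mathbf z_t)-\mu_k\big).
\end{equation}
We shall often use that, for each pair $(k,m)$, at most one round has $k\in S_t$ and $m_k=m$.

\medskip\noindent\textbf{1. The retained value falls slowly}

Let $k\in S_t$ have count $m$ before round $t$. Let $w=w_k(t,\mathbf z_t)$ and $w'=w_k(t+1,\mathbf z_t)$, and let $\ell,\ell'$ be the corresponding levels.

If $m\ge h_t$, then $\ell=0$, so $w'\ge\tilde\mu_{k,m+1}\ge\frac m{m+1}w\ge(1-1/h_t)w$.

If $1\le m<h_t$, then \eqref{eq:level} gives $\ell'\ge\ell-4/m$, so $\sqrt{\ell'}\ge\sqrt\ell-2/\sqrt m$. The sum of the arm's observations does not decrease. Hence
\[
\sqrt{w'}\ge\sqrt{\frac m{m+1}}\sqrt w-\frac2{\sqrt{m(m+1)}}\ge\sqrt w-\frac4{m+1}.
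\]
Thus $w'\ge w-8/(m+1)$, which also holds trivially for $m=0$.

The comparison step guarantees $V_{t+1}\ge W_{t+1}(S_t,\mathbf z_t)$. Summing over $k\in S_t$ and using $\tau\le M$, we get
\begin{equation}\label{eq:drop}
U_{t+1}\le U_t+d_t,\qquad d_t=\frac M{h_t}+\sum_{k\in S_t:\,m_k<h_t}\frac8{m_k+1}.
\end{equation}
On every sample path,
\begin{equation}\label{eq:totaldrop}
\sum_{t\le n}d_t\le K\ln h+8K(1+\ln 2h)\le17K\Lambda.
\end{equation}

\noindent\textbf{2. Bounding the shortfall $U_t$}

Call round $t$ \emph{lucky} if $z'_{t,k}\ge y_{k,m_k}$ for every $k\in S^*$. Round $1$ is lucky. Given the first $t-1$ rounds, round $t$ is lucky with probability
\[
p_t=\exp\Big(-\sum_{k\in S^*}y_{k,m_k}\Big)\ge\exp\Big(-\sum_{k\in S^*}Y_k\Big).
\]
In a lucky round, each $k\in S^*$ with $m=m_k\ge1$ has $\ell_t(m,z'_{t,k})\ge\min\{4\ln_+(h_t/m),\,m\eta_{k,m}^2\}$. Hence $\sqrt{w_k(t,\mathbf z'_t)}\ge\sqrt{\mu_k}-\zeta_k(h_t)$, and so $w_k(t,\mathbf z'_t)\ge\mu_k-2\zeta_k(h_t)$. This also holds when $m_k=0$. Since $V_t\ge W_t(S'_t,\mathbf z'_t)\ge W_t(S^*,\mathbf z'_t)/\beta$,
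\begin{equation}\label{eq:lucky}
U_t\le\frac2\beta\sum_{k\in S^*}\zeta_k(h_t)\qquad\text{in every lucky round.}
\end{equation}

For $t\ge2$, let $s$ be the last lucky round before $t$, and put $A_t=\sum_{r=s}^{t-1}d_r$. Put $A_1=0$. We claim that
\begin{equation}\label{eq:U}
U_t\le Z_t+X_t,\qquad Z_t=\frac2\beta\sum_{k\in S^*}\zeta_k(h_t/2),\quad X_t=2A_t\one\{t\text{ is not lucky}\}.
\end{equation}
For lucky $t$ this follows from \eqref{eq:lucky}. Suppose $t$ is not lucky. If $s\ge t/2$, then $h_s\ge h_t/2$, so \eqref{eq:drop} and \eqref{eq:lucky} give $U_t\le U_s+A_t\le Z_t+A_t$. If $s<t/2$, note that $h_r\le1+r\le t$ for $r<t$. Then $A_t\ge(t-s)M/t\ge M/2\ge U_t/2$. This proves \eqref{eq:U}.

Both $A_t$ and $p_t$ are determined by the first $t-1$ rounds. Therefore
\[
\E X_t=2\E[(1-p_t)A_t]=2\E\big[(1/p_t-1)A_t\one\{t\text{ is lucky}\}\big].
\]
For different lucky rounds, the sums $A_t$ run over disjoint intervals. By \eqref{eq:totaldrop} and Lemma~\ref{lem:three}(ii),
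\begin{equation}\label{eq:X}
\E\sum_{t\le n}X_t\le34K\Lambda\;\E\Big[\exp\Big(\sum_{k\in S^*}Y_k\Big)-1\Big]\le\frac{68K\Lambda}N.
\end{equation}

\noindent\textbf{3. Bounding the overestimation}

Fix $\theta\in(0,1]$. Let $\nu_{k,0}=1$ and $\psi_k(\ell,0)=0$, and for $m\ge1$ let
\[
\nu_{k,m}=2\big(\tilde\mu_{k,m}-(1+\theta)\mu_k\big)_+,\qquad
\psi_k(\ell,m)=\min\Big\{1,\ 3\sqrt{\mu_k\ell/m}+2\ell/m\Big\}\le5\sqrt{\ell/m}.
\]
Consider an arm with count $m\ge1$ and level $\ell$. Drop the subscripts and put $x=\ell/m$. We have $\tilde\mu\le(1+\theta)\mu+\nu/2\le2\mu+\nu/2$, so $2\sqrt{\tilde\mu x}\le3\sqrt{\mu x}+\nu/2+x$. Expanding \eqref{eq:index} gives
\[
w-\mu\le\theta\mu+\nu+\psi(\ell,m),
\]
which also holds for $m=0$.

Let $Q_t=\sum_{k\in S_t}\nu_{k,m_k}$. By Lemma~\ref{lem:three}(iii),
\begin{equation}\label{eq:Q}
\E\sum_{t\le n}Q_t\le21K/\theta.
\end{equation}
A round with $\Delta_t>0$ has $\mu(S_t)\le M$. In such a round, \eqref{eq:split} and \eqref{eq:U} give
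\begin{equation}\label{eq:master}
\Delta_t\le Z_t+X_t+Q_t+\theta M+\sum_{k\in S_t}\psi_k\big(\ell_t(m_k,z_{t,k}),m_k\big).
\end{equation}

\noindent\textbf{4. The bound without dependence on $\Delta$}

Integrating Lemma~\ref{lem:three}(i) gives $\E\zeta_k(u)\le2.5/\sqrt u$. Since $h_t\ge Mt/K$, it follows that $\E\sum_{t\le n}Z_t\le15\sqrt{KMn}$. The level at count $m$ is at most $4\ln_+(h/m)$, so the $\psi_k$ terms of one arm sum to at most
\[
10\int_0^h\sqrt{\ln(h/v)/v}\,dv=10\sqrt{2\pi h}\le26\sqrt h.
\]
Take $\theta=h^{-1/2}$, and note that $Mn\le Kh$ and $\Lambda\le2\sqrt h$. Summing \eqref{eq:master}, with \eqref{eq:X} and \eqref{eq:Q}, gives
\[
\Reg^+_\beta(n)\le(15+136+21+1+26)K\sqrt h=199K\sqrt h.
\]
If $Mn\ge K$, then $h\le2Mn/K$ and the lemma follows. Otherwise $\Reg_\beta^+(n)\le Mn\le\sqrt{KMn}$. \qed

\subsection{Proof of Lemma \ref{lem:dep}}\label{app:dep}

We start from \eqref{eq:master} with $\theta=\delta/(12M)$, and write $\Gamma=\Gamma(\delta)$. In a round with $\Delta_t\ge\delta$, a total of $6\theta M\le\Delta_t/2$ can be moved from the right side to the left.

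\medskip\noindent\textbf{1. Bounding the excess of $Z_t$}

We have $(Z_t-\theta M)_+\le\frac2\beta\sum_{k\in S^*}(\zeta_k(h_t/2)-\theta/2)_+$. Lemma~\ref{lem:three}(i) and the inequality $\sum_{t\ge1}\min\{1,a^2/t^2\}\le2a$ give
\begin{equation}\label{eq:Z}
\E\sum_{t\le n}(Z_t-\theta M)_+\le2M\int_{\theta/2}^\infty\sum_{t\ge1}\min\Big\{1,\frac{44K^2}{M^2t^2x^4}\Big\}dx\le\frac{56K}\theta.
\end{equation}

\noindent\textbf{2. The cost of a fixed level}

For $c>0$ let $g_k(c,m)=(\psi_k(c,m)-\theta\mu_k-\theta/\beta)_+$. Comparing sums with integrals,
\begin{align}
\sum_{m\ge0}g_k(c,m)&\le\int_0^\infty\Big(3\sqrt{\frac{\mu_kc}v}-\theta\mu_k\Big)_+dv+\int_0^\infty\Big(\min\Big\{1,\frac{2c}v\Big\}-\frac\theta\beta\Big)_+dv\nonumber\\
&\le\frac{9c}\theta+2c\ln\frac\beta\theta\le Cc\,\Gamma.\label{eq:g}
\end{align}
In a round with $\Delta_t>0$ we have $\mu(S_t)\le M$ and $|S_t|/\beta\le M$. Hence
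\begin{equation}\label{eq:fixed}
\sum_{k\in S_t}\psi_k(c,m_k)\le2\theta M+\sum_{k\in S_t}g_k(c,m_k).
\end{equation}
All levels up to round $n$ are at most $4\Lambda$. So whenever $\Delta_t\ge\delta$, \eqref{eq:master} and \eqref{eq:fixed} give
\[
\Delta_t/2\le(Z_t-\theta M)_++X_t+Q_t+\sum_{k\in S_t}g_k(4\Lambda,m_k).
\]
Sum over $t$ using \eqref{eq:X}, \eqref{eq:Q}, \eqref{eq:Z} and \eqref{eq:g}. Since $1/\theta\le12\Gamma$ and $\Lambda\le2\ln(en)$, this proves \eqref{eq:dep1}.

\medskip\noindent\textbf{3. The cost of the random levels}

Now put $c=4\chi\ln(2KN\Lambda)$ and $v_{t,k}=4\chi(z_{t,k}-\ln K)_+$. The level is zero for $m\ge h$, and $\log_24m\le2\Lambda$ for $m<h$. Hence $\ell_t(m,z_{t,k})\le c+v_{t,k}$. The function $\psi_k(\cdot,m)$ is nondecreasing and concave, and it vanishes at zero. So
\begin{equation}\label{eq:subadd}
\psi_k(\ell_t(m,z_{t,k}),m)\le\psi_k(c,m)+\psi_k(v_{t,k},m).
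\end{equation}

Call round $t$ \emph{regular} if $\sum_{k\in[K]}v_{t,k}\le B_t:=24\chi\ln(et)$. An exponential variable $z$ of mean $1$ has $\E e^{(z-\ln K)_+/2}=1+1/K$. The vector $\mathbf z_t$ is one of $\mathbf z'_1,\dots,\mathbf z'_t$. By Markov's inequality and a union bound, round $t$ is irregular with probability at most $t\cdot e\cdot(et)^{-3}$. These probabilities sum to less than $1$, so irregular rounds contribute at most $M\le K$ to the regret.

For $B>0$ let $\rho=\theta M/B=\delta/(12B)$. Define $\phi_B(0)=0$ and, for $m\ge1$,
\[
\phi_B(m)=\min\Big\{5\sqrt{\frac Bm},\ \frac5{\rho m}\Big\}\,\one\Big\{m\le\frac5{\rho\theta}\Big\}.
\]
This is nondecreasing in $B$. We claim that for $0\le v\le B$,
\begin{equation}\label{eq:phi}
\psi_k(v,m)\le\rho v+\theta\mu_k+\phi_B(m).
\end{equation}
The case $m=0$ is trivial, and for $m\ge1$ we always have $\psi_k(v,m)\le5\sqrt{B/m}$. If $m\le4/\rho$, the indicator equals $1$ and $\psi_k\le1\le5/(\rho m)$. If $m>4/\rho$, then $2v/m\le\rho v/2$, so
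\[
\psi_k(v,m)-\rho v-\theta\mu_k\le3\sqrt{\mu_kv/m}-\frac{\rho v}2-\theta\mu_k\le\mu_k\Big(\frac9{2\rho m}-\theta\Big).
\]
The right side is at most $5/(\rho m)$, and it is nonpositive when $m>5/(\rho\theta)$. This proves \eqref{eq:phi}.

Compare the sum of $\phi_B$ with an integral, split at $1/(\rho^2B)$. This gives
\begin{equation}\label{eq:phisum}
\sum_{m\ge1}\phi_B(m)\le\frac{10+5\ln(5M)}\rho\le\frac{CB\ln(eM)}\delta.
\end{equation}

\noindent\textbf{4. The bound \eqref{eq:dep2}}

Consider a regular round with $\Delta_t\ge\delta$. When \eqref{eq:phi} with $B=B_t$ is summed over $k\in S_t$, its first two terms contribute at most $2\theta M$. Together with \eqref{eq:master}, \eqref{eq:fixed} and \eqref{eq:subadd}, this gives
\[
\Delta_t\le6\theta M+(Z_t-\theta M)_++X_t+Q_t+\sum_{k\in S_t}\big(g_k(c,m_k)+\phi_{B_t}(m_k)\big).
\]
Let $r_t=\E\sum_{k\in S_t}\phi_{B_t}(m_k)$, which does not depend on $n$. Since $\delta\le N$, summing as in Step 2 yields
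\begin{equation}\label{eq:final}
\Reg_\beta(n,\delta)\le C\chi K\Gamma\ln(2KN\Lambda)+\frac{CK\Lambda}\delta+2\sum_{t\le n}r_t.
\end{equation}
By \eqref{eq:phisum} with $B=B_n$, the last sum is at most $C\chi K\ln(eM)\ln(en)/\delta$. Finally, $\ln\Lambda\le\ln N+\Lambda/N$ and $\Gamma\le N/\delta$ give $\Gamma\ln\Lambda\le\Gamma\ln K+\Lambda/\delta$. This proves \eqref{eq:dep2}.

\medskip\noindent\textbf{5. The bound \eqref{eq:dep3}}

Write $a_t=\ln(et)$. For $t\le n$ and $m\ge1$,
\[
\frac{\phi_{B_t}(m)}{a_t}\le\frac{1440\chi}{\delta m}\one\Big\{m\le\frac{60B_n}{\delta\theta}\Big\}.
\]
With all parameters but $n$ fixed, it follows that $\sum_{t\le n}r_t/a_t\le(1440\chi K/\delta+o(1))\ln\ln n$.

Suppose that $\sum_{s\le t}r_s\ge qa_t$ for all $t\ge t_0$. Summation by parts then gives
\[
\sum_{t\le n}\frac{r_t}{a_t}\ge q\sum_{t_0\le t<n}\frac{a_{t+1}-a_t}{a_{t+1}}=(q-o(1))\ln\ln n,
\]
so $q\le1440\chi K/\delta$. Hence $\liminf_n(\sum_{t\le n}r_t)/\ln n\le1440\chi K/\delta$. The first term of \eqref{eq:final} is $o(\ln n)$, and $\Lambda/\ln n\to1$. This proves \eqref{eq:dep3}. \qed

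\subsection{Proof of Lemma \ref{lem:lowfree}}\label{app:lowfree}

We use two Chernoff bounds for a sum $X$ of independent Bernoulli variables: $\Pp(X\ge a)\le2^{-a}$ for $a\ge6\E X$, and $\Pp(X\le\E X/2)\le e^{-\E X/8}$. We also use that, for $N\ge2$, halfspaces cut out at most $2^{N^2}$ distinct subsets of $\{0,1\}^N$ \cite{Mu}.

\medskip\noindent\textbf{1. A scattered covering family}

A \emph{pattern} is a pair $(R,b)$ with $R\subseteq[N]$, $|R|=M$ and $b\in\{0,1\}^R$.

\begin{lemma}\label{lem:family}
There is a family $\mathcal P$ of patterns with the following properties.
\begin{enumerate}
\item[(i)] For all $x\in\{0,1\}^N$ and $u\in\mathbb R^N$, some $(R,b)\in\mathcal P$ has $b=x|_R$ and $u(R)\ge u([N])/\beta$.
\item[(ii)] For each $H\subseteq[N]$ with $|H|\le N/16$, at most $12N^3$ patterns of $\mathcal P$ have $|R\cap H|\ge M/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $2^{M+1}N^3$ patterns independently and uniformly.

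Fix $u$. In any cyclic order of $[N]$, the $N$ windows of length $M$ have average weight $u([N])/\beta$. Taking a random order shows that at least a $1/N$ fraction of all $M$-sets $R$ satisfy $u(R)\ge u([N])/\beta$. As $u$ varies, this collection of sets takes at most $2^{N^2}$ values. A union bound over these collections and over $x$ shows that (i) fails with probability at most
\[
2^{N+N^2}\big(1-2^{-M}/N\big)^{2^{M+1}N^3}\le2^{N+N^2}e^{-2N^2}<1/2.
\]

Fix $H$ as in (ii). One draw has $|R\cap H|\ge M/2$ with probability at most $2^M16^{-M/2}=2^{-M}$. The expected number of such draws is at most $2N^3$. So (ii) fails with probability at most $2^N2^{-12N^3}<1/2$.
\end{proof}

\noindent\textbf{2. The instances}

Let $L=2\lfloor K/(2N)\rfloor\ge K/(2N)$. Label $NL$ of the arms as $(r,j)$, with row $r\in[N]$ and column $j\in[L]$. The other arms belong to no strategy. Let $F_0$ consist of the sets $\{(r,j_r):r\in R\}$ such that $(R,b)\in\mathcal P$ and $j_r\equiv b_r\pmod 2$ for all $r\in R$. The oracle maximizes exactly over $F_0$, with a fixed rule for ties.

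For $\omega\in[L]^N$, let $S_\omega=\{(r,\omega_r):r\in[N]\}$ and $F_\omega=F_0\cup\{S_\omega\}$. Given weights $w$, apply Lemma~\ref{lem:family}(i) with $x_r=\omega_r\bmod2$ and $u_r=w_{(r,\omega_r)}$. It gives a member of $F_0$ of weight at least $w(S_\omega)/\beta$. So the same oracle is a $\beta$-approximation for every $F_\omega$.

Instance $\omega$ has family $F_\omega$ and independent Bernoulli arms. Their means are $1/2+\epsilon$ on $S_\omega$ and $1/2$ elsewhere, where
\[
\epsilon=10^{-4}\sqrt{K/(Mn)}\le10^{-4}.
\]
Replacing $F_\omega$ by $F_0$ gives a valid instance with the same oracle answers and rewards. A black-box policy therefore plays only members of $F_0$.

An \emph{error} of a pattern $(R,b)$ is a row $r\in R$ with $b_r\not\equiv\omega_r\pmod2$. Since $\tau=M(1/2+\epsilon)$,
\begin{equation}\label{eq:errors}
\Delta_t=\epsilon|S_t\setminus S_\omega|\ge\epsilon\cdot(\text{number of errors of the pattern of }S_t).
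\end{equation}

Draw $\omega$ uniformly. It suffices to bound the average regret, and for this we may fix the policy's internal randomness. Reveal the $nM$ observations one at a time, and call each a \emph{step}. The likelihood factors over rows. So the coordinates of $\omega$ are independent under the posterior, and a step changes the posterior of one row only. Let $\pi_r$ be the current posterior probability that $\omega_r$ is odd.

\medskip\noindent\textbf{3. Few rows are learned}

Let $g=\lceil32nM/N\rceil\le33nM/N$. Row $r$ becomes \emph{exposed}, permanently, at the first step at which it has been observed $g$ times or $\pi_r\notin[1/3,2/3]$. At most $N/32$ rows are observed $g$ times.

Fix $r$. Let $\sigma$ be the step of its $g$th observation, or the last step if there is none. Let $P_j$ be the law of the history up to $\sigma$ given $\omega_r=j$. Let $P_0$ be the corresponding law when all arms of row $r$ have mean $1/2$. Let $T_j$ count the observations of arm $(r,j)$ up to $\sigma$, so that $\sum_jT_j\le g$.

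The divergence from Bernoulli$(1/2)$ to Bernoulli$(1/2+\epsilon)$ is $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$. Apply the chain rule conditionally on the other coordinates of $\omega$, and then use convexity. This gives $\mathrm{KL}(P_0\|P_j)\le4\epsilon^2\E_0T_j$. By Pinsker's and Jensen's inequalities,
\[
\frac1L\sum_{j=1}^L\mathrm{TV}(P_0,P_j)\le\epsilon\sqrt{2g/L}\le\epsilon\sqrt{132nM/K}\le0.0012.
\]
Let $P_{\rm odd}$ and $P_{\rm even}$ be the averages of $P_j$ over odd and even $j\in[L]$. By Bayes' rule and the triangle inequality,
\[
\E|\pi_r(\sigma)-1/2|=\tfrac12\mathrm{TV}(P_{\rm odd},P_{\rm even})\le0.0012.
\]
The process $\pi_r$ is a martingale. By Doob's inequality it leaves $[1/3,2/3]$ by step $\sigma$ with probability at most $0.0072<1/128$. By Markov's inequality, this happens for more than $N/32$ rows with probability at most $1/4$. Thus
\begin{equation}\label{eq:exposed}
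\Pp(\text{more than $N/16$ rows are ever exposed})\le1/4.
\end{equation}

\noindent\textbf{4. No good pattern is found}

A pattern of $\mathcal P$ is \emph{discovered} at the first step at which at least $M/2$ of its rows are exposed. Rows are exposed one at a time, so at that step exactly $\lfloor M/2\rfloor\ge M/3$ of its rows are unexposed. Given the history up to that step, these rows are errors independently, each with probability at least $1/3$. Hence the pattern has fewer than $M/18$ errors with conditional probability at most $e^{-M/72}$.

Call a discovery \emph{early} if at most $N/16$ rows are exposed at that step. The history up to the step determines whether this is so. The exposed set only grows, so by Lemma~\ref{lem:family}(ii) there are at most $12N^3$ early discoveries on every sample path. Therefore the probability that some pattern is discovered early and has fewer than $M/18$ errors is at most $12N^3e^{-M/72}\le1/4$.

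Let $\mathcal G$ be the event that every discovered pattern has at least $M/18$ errors. With \eqref{eq:exposed}, we have shown $\Pp(\mathcal G)\ge1/2$.

\medskip\noindent\textbf{5. The regret}

Let $\mathcal D_t$ be the event that the pattern of $S_t$ is discovered before round $t$. It is determined by the history before that round. Outside $\mathcal D_t$ the pattern has more than $M/2$ unexposed rows, so its conditional expected number of errors is at least $M/6$. On $\mathcal D_t\cap\mathcal G$ it has at least $M/18$ errors. By \eqref{eq:errors},
\[
\E\Delta_t\ge\frac{\epsilon M}{18}\big(\Pp(\mathcal D_t^c)+\Pp(\mathcal D_t\cap\mathcal G)\big)\ge\frac{\epsilon M}{18}\Pp(\mathcal G)\ge\frac{\epsilon M}{36}.
\]
So some $\omega$ has $\Reg_\beta(n)\ge n\epsilon M/36\ge10^{-6}\sqrt{KMn}$. \qed

\subsection{Proof of Lemma \ref{lem:lowdep}}\label{app:lowdep}

\noindent\textbf{1. The instances}

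Let $A$ be a set of $N$ arms with constant reward $1/2$. From the other arms form $J=\lfloor(K-N)/\chi\rfloor\ge K/(4\chi)$ disjoint blocks $G_1,\dots,G_J$ of size $\chi$. The arms of a block share one Bernoulli reward, and different blocks are independent. Any leftover arms have reward $0$. All the arms split into $\chi$ classes of independent arms, so every instance below is $\chi$-dependent.

Let $F_0$ consist of the $M$-subsets of $A$ and the unions of one block with an $(M-\chi)$-subset of $A$. The oracle maximizes exactly over $F_0$, with a fixed rule for ties. As in Appendix~\ref{app:lowfree}, the policy plays only members of $F_0$. Put $\epsilon=\Delta/\chi\le1/4$.

In the base instance, every block has mean $1/2-\epsilon$ and $F=F_0\cup\{A\}$. Averaging over the $M$-subsets of $A$ shows that the oracle is a $\beta$-approximation. Here $\tau=M/2$. Strategies containing a block have gap $\Delta$, and no other gap is positive.

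In alternative $j$, the mean of $G_j$ is raised to $1/2+\epsilon$ and $F=F_0\cup\{G_j\cup A_0\}$, for a fixed $A_0\subseteq A$ of size $N-\chi$. If $\beta=1$, then $F=F_0$ and the oracle is exact. If $\beta\ge2$, then $|A_0|\ge M$, and we form a random member of $F_0$ as follows. With probability $1/\beta$ take $G_j$ together with a uniform $(M-\chi)$-subset of $A_0$. Otherwise take a uniform $M$-subset of $A_0$. Each arm of $G_j$ is included with probability $1/\beta$, and each arm of $A_0$ with probability $(M-\chi/\beta)/(N-\chi)=1/\beta$. So the oracle is again a $\beta$-approximation. Here $\tau=M/2+\Delta/\beta$, and every strategy without $G_j$ has gap at least $\Delta/\beta$.

\medskip\noindent\textbf{2. Change of measure}

Let $T_j$ count the rounds up to $n$ in which $G_j$ is played. Let $\Pp$ and $\Pp_j$ refer to the base instance and to alternative $j$. The policy is uniformly good, so Markov's inequality gives
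\[
\Pp(T_j\ge n/2)+\Pp_j(T_j<n/2)=o(n^{a-1})\qquad\text{for every }a>0.
\]
The divergence from Bernoulli$(1/2-\epsilon)$ to Bernoulli$(1/2+\epsilon)$ is at most $4\epsilon^2/(1/4-\epsilon^2)\le22\epsilon^2$. By the chain rule, $\mathrm{KL}(\Pp\|\Pp_j)\le22\epsilon^2\E T_j$ for the histories up to round $n$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS} states that $P(\mathcal E)+Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $\mathcal E$. It follows that $\liminf_n\E T_j/\ln n\ge1/(22\epsilon^2)$. On the base instance $\Reg^+_\beta(n)=\Delta\sum_j\E T_j$, and therefore
\[
\liminf_{n\to\infty}\frac{\Reg^+_\beta(n)}{\ln n}\ge\frac{J\Delta}{22\epsilon^2}\ge\frac{\chi K}{88\Delta}.
\]
This completes the proof. \qed

\end{document}
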